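# Estimation risk in conditional expectiles with only two moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-step estimator of conditional expectiles in GARCH-type models whose innovations are only known to have a finite variance. With a Gaussian first step, the estimator is root-$n$ normal if and only if the innovations have a finite fourth moment. Its Wald statistics are asymptotically standard normal if and only if the squared innovation lies in the domain of attraction of the normal law. We then construct prediction intervals, and bands over a range of expectile levels, whose conditional coverage is asymptotically exact with no tail condition beyond a finite variance. They require no regular variation, mixing rate, moment of the returns or tuning parameter. For the expectile of the standardized innovation, we prove that no shrinking interval is valid in the same generality.

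## 1 Introduction

A capital requirement inherits the sampling error of the risk forecast behind it. That error is hardest to quantify for heavy-tailed assets, which are also the assets for which it matters most. This paper quantifies it for expectiles (Newey and Powell, 1987), whose appeal as risk measures comes from combining coherence with elicitability (Ziegel, 2016).

Fernandes, Henriques and Mendes (2026), henceforth FHM, analyze the standard forecast. One fits a volatility model by quasi-maximum likelihood (QML) and multiplies the predicted volatility by the expectile of the residuals. They prove asymptotic normality and justify Wald intervals conditionally on the recent innovations. For Gaussian QML, their conditions include eight moments for the innovations and four for the returns. Consistency of the first step in GARCH models needs only two moments for the innovations (Francq and Zakoïan, 2004).

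We cover the whole range in between, for models that are closed under rescaling. First, we find necessary and sufficient conditions for the root-$n$ limit and for the normality of the Wald statistics. Second, we give a resampling band for the conditional expectile that has exact asymptotic coverage whether or not these conditions hold. The estimation error need not have a limit law. Third, we show that the innovation expectile admits no such procedure.

Two facts explain the positive result. The error in the overall scale of the model cancels from the forecast. What remains is a sum of heavy-tailed scores times centered functions of the past. We prove that, given the order statistics of the innovations, these functions behave like independent draws from their marginal law, even though the same innovations generate them. One should therefore hold the scores fixed and resample their coefficients.

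Several strands of earlier work are close to ours. Francq and Zakoïan (2015) develop the two-step theory for value at risk, and Beutner, Heinemann and Smeekes (2024) validate a residual bootstrap for it under finite fourth moments. Ma, Peng and Zhang (2026) give a root-$n$ functional limit theorem for conditional expectiles. They allow for a conditional mean, which we do not, but their limit variance involves the fourth moment of the innovations.

Without a fourth moment, Hall and Yao (2003) show that the Gaussian QML estimator of GARCH parameters has a normal limit when the squared innovation is attracted to the normal law, and a stable limit when its tail is regularly varying with a smaller index. Mikosch and Straumann (2006) obtain stable limits for general martingale transforms under mixing conditions. Inference then relies on subsample bootstraps (Hall and Yao, 2003; Spierdijk, 2016), which need a domain of attraction and a choice of subsample size. Our band needs neither. Another remedy is to change the first step (Berkes and Horváth, 2004; Hill, 2015), and our theorems allow non-Gaussian quasi-likelihoods too.

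The idea of conditioning on order statistics is not ours. LePage and Podgórski (1996) use it in regressions with a fixed design. Aue, Berkes and Horváth (2008), Cavaliere, Georgiev and Taylor (2016) and Cavaliere and Georgiev (2020) develop permutation methods with random limits in stable domains of attraction. To our knowledge, the decoupling result for general functions of past innovations and arbitrary tails (Lemma 2) is new.

Section 2 sets out the model and Section 3 states the results. Section 4 specializes them to Student innovations, and Section 5 concludes. The assumptions and all proofs are in Appendix A.

## 2 Conditional expectiles

Let $\phi_\tau(u)=|\tau-\mathbf 1(u<0)|\,u$. The $\tau$-expectile of an integrable variable $X$ is the unique root $x$ of $\mathbb E\phi_\tau(X-x)=0$. The level $\tau$ ranges over a compact interval $\mathcal T\subset(0,1)$, which may be a single point. Returns follow
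$$y_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t(\theta)=\sigma(y_{t-1},y_{t-2},\ldots;\theta),$$
with independent and identically distributed (iid) innovations $\eta_t$. Write $\sigma_t=\sigma_t(\theta_0)$ and let $\xi_\tau$ be the expectile of $\eta_t$. The conditional expectile of $y_{n+1}$ is then $c_\tau=\sigma_{n+1}\xi_\tau$.

As in FHM, we assess coverage given $\mathcal H_n=\sigma(\eta_{n-m_n+1},\ldots,\eta_n)$, where $m_n\to\infty$ and $m_n/n\to0$. The sequence $m_n$ is otherwise arbitrary and does not enter any procedure. We denote the bounded-Lipschitz distance by $d_{BL}$. Sums run over $t=1,\ldots,n$ unless indicated.

## 3 Estimation of conditional expectiles

Let $\widetilde\sigma_t(\theta)$ be the volatility computed from fixed initial values, and let $h$ be an instrumental density. The first step $\widehat\theta_n$ maximizes $\sum\log\{h(y_t/\widetilde\sigma_t(\theta))/\widetilde\sigma_t(\theta)\}$. The second step computes the sample expectile $\widehat\xi_\tau$ of the residuals $\widehat\eta_t=y_t/\widetilde\sigma_t(\widehat\theta_n)$. The forecast is $\widehat c_\tau=\widetilde\sigma_{n+1}(\widehat\theta_n)\widehat\xi_\tau$.

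The scale score is $a(u)=-1-uh'(u)/h(u)$, and we put $\dot a(u)=ua'(u)$. The condition $\mathbb Ea(\eta_t)=0$ fixes the scale of the innovations. For Gaussian QML, $a(u)=u^2-1$. Define
$$a_t=a(\eta_t),\qquad \kappa=\mathbb E\dot a(\eta_t),\qquad B_n^2=\sum a_t^2,$$
$$\psi_{t\tau}=\phi_\tau(\eta_t-\xi_\tau),\qquad \Psi_\tau=\mathbb E|\tau-\mathbf 1(\eta_t<\xi_\tau)|,$$
$$D_t=\partial_\theta\log\sigma_t(\theta_0),\quad J=\mathbb ED_t,\quad I=\mathbb ED_tD_t',\quad L_t=(D_{n+1}-J)'I^{-1}D_t.$$
We assume only a first moment for $a_t$. Thus $B_n/n\to0$ and $B_n^2/n\to\mathbb Ea_t^2\in(0,\infty]$ almost surely.

Let $\ell_n$ be the root of $\sum a(e^{-\ell}\eta_t)=0$ nearest to zero, which exists with probability tending to one. The recentered scores are $a_t^\circ=a(e^{-\ell_n}\eta_t)$. In the Gaussian case, $a_t^\circ=\eta_t^2/(n^{-1}\sum_s\eta_s^2)-1$.

**Theorem 1 (Bahadur representation).** *Under Assumptions A1 to A5, $\sum a_t^\circ L_t=O_p(B_n)$ and, uniformly in $\tau\in\mathcal T$,*
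$$\widehat\xi_\tau-\xi_\tau=\frac1{n\Psi_\tau}\sum\psi_{t\tau}-\{1+o_p(1)\}\frac{\xi_\tau}{n\kappa}\sum a_t+o_p(B_n/n),\tag{1}$$
$$\frac{\widehat c_\tau-c_\tau}{\sigma_{n+1}}=\frac1{n\Psi_\tau}\sum\psi_{t\tau}+\frac{\xi_\tau}{n\kappa}\sum a_t^\circ L_t+o_p(B_n/n).\tag{2}$$

Assumption A1 asks for a finite innovation variance and no atom at the expectile. Assumption A2 restricts the growth of the score and covers the Gaussian, Laplace and Student quasi-likelihoods. Assumptions A3 and A5 concern smoothness, initial values and consistency of the first step. Assumption A4 says that the model contains a free scale factor. FHM do not impose it, but it is customary (Beutner et al., 2024, Assumption 10).

Some results also use Assumption A6, which excludes $\xi_\tau=0$ and atoms of $D_t$ on hyperplanes. Proposition 1 verifies all six assumptions for Gaussian QML in strictly stationary GARCH$(p,q)$ and GJR-GARCH$(1,1)$ models with continuous innovations of unit variance. Integrated models are included.

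**Theorem 2 (Root-$n$ normality).** *Let Assumptions A1 to A5 hold and fix $\tau\in\mathcal T$.*

*(a) If $\mathbb Ea_t^2<\infty$, then $\sqrt n(\widehat\xi_\tau-\xi_\tau)\to_d\mathcal N(0,V_\xi)$ and*
$$d_{BL}\big(\mathcal L\{\sqrt n(\widehat c_\tau-c_\tau)\mid\mathcal H_n\},\ \mathcal N(0,V_{n+1})\big)\to_p0,$$
*where $V_\xi=\mathbb E(\psi_{t\tau}/\Psi_\tau-\xi_\tau a_t/\kappa)^2$ and*
$$V_{n+1}=\sigma_{n+1}^2\Big\{\frac{\mathbb E\psi_{t\tau}^2}{\Psi_\tau^2}+\frac{\xi_\tau^2\,\mathbb Ea_t^2}{\kappa^2}(D_{n+1}-J)'I^{-1}(D_{n+1}-J)\Big\}.$$

*(b) If $\mathbb Ea_t^2=\infty$ and Assumption A6 holds, then $\sqrt n(\widehat\xi_\tau-\xi_\tau)$ is not tight and $\sqrt n|\widehat c_\tau-c_\tau|\to_p\infty$.*

The variances are those of FHM's Theorems 2 and 3, simplified by the identity $J'I^{-1}D_t=1$ that follows from Assumption A4.

Studentization can survive the loss of the root-$n$ rate. Let $\widehat a_t=a(\widehat\eta_t)$, $\widehat\psi_{t\tau}=\phi_\tau(\widehat\eta_t-\widehat\xi_\tau)$ and $\widehat D_t=\partial_\theta\log\widetilde\sigma_t(\widehat\theta_n)$. Let $\widehat\Psi_\tau$, $\widehat\kappa$, $\widehat J$ and $\widehat I$ be the sample means of $|\tau-\mathbf 1(\widehat\eta_t<\widehat\xi_\tau)|$, $\widehat a_t+\dot a(\widehat\eta_t)$, $\widehat D_t$ and $\widehat D_t\widehat D_t'$. With $\widehat L_t=(\widehat D_{n+1}-\widehat J)'\widehat I^{-1}\widehat D_t$, FHM's variance estimators are
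$$\widehat V_\xi=\frac1n\sum\Big(\frac{\widehat\psi_{t\tau}}{\widehat\Psi_\tau}-\frac{\widehat\xi_\tau\widehat a_t\widehat J'\widehat I^{-1}\widehat D_t}{\widehat\kappa}\Big)^2,\qquad 
\widehat V_{n+1}=\frac{\widetilde\sigma_{n+1}^2(\widehat\theta_n)}n\sum\Big(\frac{\widehat\psi_{t\tau}}{\widehat\Psi_\tau}+\frac{\widehat\xi_\tau\widehat a_t\widehat L_t}{\widehat\kappa}\Big)^2 .$$
The Wald statistics are $Z_\xi=\sqrt n(\widehat\xi_\tau-\xi_\tau)/\widehat V_\xi^{1/2}$ and $Z_c=\sqrt n(\widehat c_\tau-c_\tau)/\widehat V_{n+1}^{1/2}$. Recall that $X$ is in the domain of attraction of the normal law (DAN) when $x\mapsto\mathbb E[X^2\mathbf 1(|X|\le x)]$ is slowly varying.

**Theorem 3 (Exact scope of the Wald statistics).** *Let Assumptions A1 to A6 hold and fix $\tau\in\mathcal T$. If $\mathbb Ea_t^2<\infty$, suppose that $V_\xi>0$. The following are equivalent:*

1. *$a_t$ is in the DAN;*
2. *$Z_\xi\to_d\mathcal N(0,1)$;*
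3. *$d_{BL}(\mathcal L\{Z_c\mid\mathcal H_n\},\mathcal N(0,1))\to_p0$.*

Our main result dispenses with this condition. Given the data, draw $L_1^*,\ldots,L_n^*$ with replacement from the centered values $\widehat L_t-n^{-1}\sum_s\widehat L_s$. Independently, draw iid standard normal variables $\zeta_1^*,\ldots,\zeta_n^*$. Let $\widehat q$ be the $(1-\alpha)$-quantile, given the data, of
$$R^*=\sup_{\tau\in\mathcal T}\bigg|\frac1n\sum\Big(\frac{\widehat\psi_{t\tau}\,\zeta_t^*}{\widehat\Psi_\tau\widehat\xi_\tau}+\frac{\widehat a_tL_t^*}{\widehat\kappa}\Big)\bigg| .$$
The model is not refitted, and each score $\widehat a_t$ appears exactly once in every draw.

**Theorem 4 (Prediction bands with arbitrary tails).** *Under Assumptions A1 to A6, for every $\alpha\in(0,1)$,*
$$\Pr\big\{\,|c_\tau-\widehat c_\tau|\le\widehat q\,|\widehat c_\tau|\ \text{ for all }\tau\in\mathcal T\ \big|\ \mathcal H_n\big\}\to_p1-\alpha .$$
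*Both $n\widehat q/B_n$ and its reciprocal are $O_p(1)$. If $\mathbb Ea_t^2<\infty$ and $\mathcal T$ is a single point, the ratio of the length of this interval to that of the Wald interval tends to one in probability.*

The band thus adapts to the unknown rate, and it costs nothing to first order under light tails. The innovation expectile behaves differently. Its expansion (1) retains the scale error $\sum a_t$, whose size depends on tail mass that the sample has not yet revealed.

**Theorem 5 (No analog for the unconditional expectile).** *Fix $\tau\ne1/2$. Consider all covariance stationary GARCH$(1,1)$ models with positive parameters whose innovations have a symmetric density and unit variance. Let $C_n=C_n(y_1,\ldots,y_n)$ be closed intervals whose length tends to zero in probability under each of these models. Then $\liminf_n\Pr(\xi_\tau\in C_n)=0$ under at least one of them.*

This is a pointwise version of the phenomenon of Bahadur and Savage (1956). Theorem 4 applies to every model in this class.

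## 4 Student innovations

Consider Gaussian QML in a GARCH$(p,q)$ or GJR-GARCH$(1,1)$ model as in Proposition 1, with standardized $t_k$ innovations. Then $a_t$ has tail index $k/2$, and the theorems give the following.

| degrees of freedom | order of $\widehat c_\tau-c_\tau$ | Wald statistics $\mathcal N(0,1)$ in the limit | band asymptotically exact |
|---|---|---|---|
| $k>4$ | $n^{-1/2}$ | yes | yes |
| $k=4$ | $(\log n/n)^{1/2}$ | yes | yes |
| $2<k<4$ | $n^{2/k-1}$ | no | yes |

FHM's conditions require $k>8$. They nevertheless simulate $t_4$ innovations, and find coverage between 0.927 and 0.949 for nominal 95% prediction intervals. Theorem 3 shows that the limit is indeed 0.95, and that $k=4$ is the heaviest Student case with a standard normal Wald statistic.

A Laplace first step has $a(u)=|u|-1$. If it is consistent, Theorem 2(a) gives the root-$n$ rate for every $k>2$. Changing $h$ rescales $\xi_\tau$ but leaves $c_\tau$ unchanged.

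## 5 Conclusion

For the Gaussian two-step estimator, root-$n$ normality requires exactly four innovation moments, and normal Wald statistics require only slightly less. Exact inference on the conditional expectile requires no more than two.

Our statements are asymptotic and pointwise in the innovation law, and we have not studied finite-sample accuracy. Uniformity over classes of laws and models with a conditional mean are natural next steps.

## A Technical Appendix

### A.1 Conditions and notation

Let $\mathcal F_t=\sigma(\eta_s:s\le t)$, $D_t(\theta)=\partial_\theta\log\sigma_t(\theta)$, $A_t(\theta)=\sigma_t/\sigma_t(\theta)$ and $\eta_t(\theta)=A_t(\theta)\eta_t$. Tildes mark finite-history versions. The set $V$ is a small closed ball around $\theta_0$, and $C$ is a generic constant.

**Assumption A1 (Innovations).** The $\eta_t$ are iid with $\mathbb E\eta_t^2<\infty$, and $\Pr(\eta_t=\xi_\tau)=0$ for all $\tau\in\mathcal T$.

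**Assumption A2 (Instrumental score).** The function $a$ is continuously differentiable away from zero, and we set $\dot a(0)=0$. For some $\nu\ge1$, all $u$ and all $s>0$,
$$|\dot a(u)|\le C\{1+|a(u)|\},\qquad 1+|a(su)|\le C(1+s^\nu)\{1+|a(u)|\}.$$
Also $0<\mathbb E|a_t|<\infty$, $\mathbb Ea_t=0$ and $\kappa>0$.

**Assumption A3 (Volatility process).** The return $y_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\ldots)$. The volatility $\sigma_t(\theta)>0$ is twice continuously differentiable on $V$, and $I$ is positive definite. The variable
$$M_t=\sup_{\theta\in V}\{1+A_t^\nu(\theta)\}\{1+\|D_t(\theta)\|\}$$
is square integrable, and $\sup_V\{1+A_t^\nu(\theta)\}\|\partial_\theta D_t(\theta)\|$ is integrable.

**Assumption A4 (Free scale).** After a local $C^2$ change of coordinates, $\theta=(\ell,\gamma')'$ with $\dim\gamma\ge1$, and $\sigma_t(\theta)=e^\ell v_t(\gamma)$.

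**Assumption A5 (Finite history and first step).** For some $\rho\in(0,1)$ and an almost surely finite $C_0$,
$$\sup_{\theta\in V}\big\{|\log\widetilde\sigma_t(\theta)-\log\sigma_t(\theta)|+\|\widetilde D_t(\theta)-D_t(\theta)\|\big\}\le C_0\rho^t .$$
The point $\theta_0$ is interior to the parameter space, and $\widehat\theta_n\to_p\theta_0$.

**Assumption A6 (Nondegeneracy).** We have $\xi_\tau\ne0$ on $\mathcal T$, and $\Pr(x'D_t=0)=0$ for every $x\ne0$.

**Proposition 1 (GARCH and GJR-GARCH processes).** *Let $p,q\ge1$ and*
$$\sigma_t^2(\theta)=\omega+\sum_{i=1}^q\{\alpha_i^+\mathbf 1(y_{t-i}>0)+\alpha_i^-\mathbf 1(y_{t-i}<0)\}y_{t-i}^2+\sum_{j=1}^p\beta_j\sigma_{t-j}^2(\theta),$$
*or take the symmetric model with $\alpha_i^+=\alpha_i^-$. Suppose that:*

- *the parameter space is compact, with $\omega>0$, nonnegative coefficients and $\sum_j\beta_j<1$;*
- *$\theta_0$ is interior and has a negative top Lyapunov exponent;*
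- *at $\theta_0$, $\mathcal B(z)=1-\sum_j\beta_jz^j$ shares no root with either polynomial $\mathcal A^\pm(z)=\sum_i\alpha_i^\pm z^i$;*
- *the iid innovations have no atoms, zero mean and unit variance, and $1/2\notin\mathcal T$.*

*Then Gaussian QML satisfies Assumptions A1 to A5. Assumption A6 holds in the symmetric model, and in the asymmetric model if $q\le p$.*

*Proof.* Assumptions A1 and A2 are immediate, with $\nu=\kappa=2$. For A4, take $\ell=\frac12\log\omega$ and $\gamma=(\alpha^\pm/\omega,\beta)$. Under the stated conditions there is a causal stationary solution, $\mathbb E|y_t|^{2s}<\infty$ for some $s\in(0,1)$, and $\widehat\theta_n\to\theta_0$ almost surely (Francq and Zakoïan, 2004; Hamadeh and Zakoïan, 2011). The envelope argument below follows the same papers.

Write $\sigma_t^2(\theta)=g_0(\theta)+\sum_{j\ge1}g_j^\pm(\theta)y_{t-j}^2$, where the sign is that of $y_{t-j}$. Each $g_j^\pm$ is a polynomial in $\theta$ of degree at most $j$ with nonnegative coefficients, and $g_j^\pm\le C\rho^j$. The coordinates of $\theta_0$ are positive. So for any $\delta>0$ and small enough $V$, we have on $V$
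$$g_j^\pm(\theta_0)\le e^{\delta j}g_j^\pm(\theta),\qquad \|\partial^k g_j^\pm(\theta)\|\le Cj^kg_j^\pm(\theta)\quad(k=1,2).$$
Hence $A_t^2$, $\|\partial\sigma_t^2\|/\sigma_t^2$ and $\|\partial^2\sigma_t^2\|/\sigma_t^2$ are bounded on $V$ by
$$C+C\sum_{j\ge1}j^2e^{\delta j}\min(1,C\rho^jy_{t-j}^2).$$
The minimum has $L^4$ norm at most $C\rho^{sj/4}$. The bound is therefore in $L^4$ for small $\delta$, which gives the envelopes in A3.

The difference $\widetilde\sigma_t^2-\sigma_t^2$ and its gradient solve stable linear recursions and decay geometrically. Since both variances are at least $\omega$, and $M_t=o(t)$ almost surely, A5 follows with a larger $\rho$.

For $x\ne0$, write $2\sigma_t^2x'D_t=d_0+\sum_jd_j^\pm y_{t-j}^2$. Let $x^\pm(z)$ and $x^\beta(z)$ be the polynomials without constant term whose coefficients are the corresponding entries of $x$. Then
$$\sum_{j\ge1}d_j^\pm z^j=\frac{x^\pm(z)\mathcal B(z)+x^\beta(z)\mathcal A^\pm(z)}{\mathcal B(z)^2}.$$
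If both series are polynomials, $\mathcal B$ divides $x^\beta$, which forces $x^\beta=0$. If in addition they vanish, or if $q\le p$, then also $x^\pm=0$. In that case $d_0\neq0$ and $x'D_t$ is never zero.

Otherwise, let $j^*$ be the first lag whose coefficient, as selected by the sign of $\eta_{t-j}$, is nonzero. On $\{j^*=j\}$, the equation $x'D_t=0$ confines $\eta_{t-j}$ to finitely many $\mathcal F_{t-j-1}$-measurable values, which is a null event. We have $\Pr(j^*<\infty)>0$, so $I$ is positive definite. This probability equals one in the symmetric model, and whenever infinitely many $d_j^\pm$ are nonzero. Finally, $\xi_\tau=0$ only at $\tau=1/2$. This proves A6 in the stated cases. ∎

**Coordinates.** All statistics in Section 3 are invariant to reparametrization. An affine change of the coordinates in A4 preserves the form $e^\ell v_t(\gamma)$ and lets us assume
$$\theta_0=0,\qquad D_t=(1,e_t')',\qquad \mathbb Ee_t=0,\qquad \mathbb Ee_te_t'=\mathrm{Id}.$$
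Then $L_t=e_{n+1}'e_t$. Put $\lambda_n=\mathbb E(e_{n+1}\mid\mathcal H_n)$. Stationarity and martingale convergence give $\lambda_n-e_{n+1}\to0$ in $L^2$, so $1/\|\lambda_n\|=O_p(1)$ under A6. The same argument applied to $\arctan\sigma_{n+1}$ shows that $\sigma_{n+1}$ is within $o_p(1)$ of an $\mathcal H_n$-measurable variable.

**Local averages.** Let $f_t(\theta)$ be a stationary function of $(\eta_t,\eta_{t-1},\ldots)$ that is continuous at $\theta=0$ and has an integrable envelope on $V$. The ergodic theorem and dominated convergence give
$$\lim_{\epsilon\downarrow0}\lim_{n\to\infty}\frac1n\sum\sup_{\|\theta\|\le\epsilon}\|f_t(\theta)-f_t(0)\|=0\quad\text{almost surely.}\tag{A.1}$$

**Merging.** For tight random vectors, write $X_n\simeq X_n'$ given $\mathcal A_n$ if the $d_{BL}$ distance between their conditional laws tends to zero in probability. This is equivalent to
$$\mathbb E\big|\mathbb E[f(X_n)-f(X_n')\mid\mathcal A_n]\big|\to0$$
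for all bounded continuous $f$, and it suffices to check $f(x)=e^{iu'x}$. Indeed, Fourier inversion and dominated convergence extend the property to smooth compactly supported $f$. Tightness and the Arzelà–Ascoli theorem give the rest. Merging is therefore preserved by $o_p(1)$ perturbations, by continuous maps, by adjoining tight $\mathcal A_n$-measurable coordinates and by passing to smaller $\sigma$-fields.

**Self-normalized sums.** We use two known results for nondegenerate iid variables $X_t$.

- $\sum X_t/(\sum X_t^2)^{1/2}\to_d\mathcal N(0,1)$ if and only if $X_t$ is centered and in the DAN (Giné, Götze and Mason, 1997).
- $\max_tX_t^2/\sum X_t^2\to_p0$ if and only if $X_t$ is in the DAN (O'Brien, 1980).

### A.2 Auxiliary results

Let $\mathcal O_n$ be generated by the order statistics of $\eta_1,\ldots,\eta_n$, and let $\mathcal G_n=\mathcal O_n\vee\mathcal H_n$. Call $w_1,\ldots,w_n$ *symmetric weights* if $\sum w_t^2\le1$ and $w_t$ is a function, the same for all $t$, of $\eta_t$ and the order statistics. Call them *centered* if also $\sum w_t=0$.

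Symmetric weights are exchangeable, and centered ones satisfy $\mathbb Ew_1w_2\le0$. For centered weights and any fixed index set $S$,
$$\mathbb E\Big(\sum_{t\in S}w_t\Big)^2\le\mathbb E\sum_{t\in S}w_t^2\le|S|/n.\tag{A.2}$$

**Lemma 1 (Weighted sums of predictable variables).** *Let $w_t$ be symmetric weights and $r_t$ be $\mathcal F_{t-1}$-measurable vectors. Put $\mu_j=\max_t(\mathbb E\|r_t\|^j)^{1/j}$. For $1\le k\le n$ and $x>0$,*
$$\Pr\Big(\sum_{t>n-k}w_t^2\|r_t\|>x\Big)\le2\sqrt{\frac{k\mu_1}{nx}} .$$
*If the weights are centered, then also*
$$\Pr\Big(\Big\|\sum_{t>n-k}w_tr_t\Big\|>x\Big)\le\frac{8\mu_2}x\sqrt{\frac kn}.$$

*Proof.* Let $\mathcal K_t=\mathcal O_n\vee\mathcal F_t$. Given $\mathcal K_{t-1}$, the vector $(\eta_t,\ldots,\eta_n)$ is a uniformly random arrangement of known values. Hence
$$q_t=\mathbb E(w_t^2\mid\mathcal K_{t-1})=\mathbb E(w_n^2\mid\mathcal K_{t-1})$$
is a nonnegative martingale with mean at most $1/n$. Doob's inequality gives $\Pr(\max_tq_t>K/n)\le1/K$ for $K>0$. Outside this event, $r_t$ equals the $\mathcal K_{t-1}$-measurable vector $r_t^K=r_t\mathbf 1(q_t\le K/n)$.

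Since $\mathbb Ew_t^2\|r_t^K\|\le K\mu_1/n$, the first probability is at most $1/K+Kk\mu_1/(nx)$. Minimizing over $K$ gives the first bound.

For the second, let $\bar w_t=\mathbb E(w_t\mid\mathcal K_{t-1})=(n-t+1)^{-1}\sum_{s\ge t}w_s$. By (A.2), $\mathbb E\bar w_t^2\le1/\{n(n-t+1)\}$, and so
$$\mathbb E\sum_{t>n-k}\|\bar w_tr_t\|\le\mu_2\sum_{j=1}^k(nj)^{-1/2}\le2\mu_2\sqrt{k/n}.$$
The martingale sum $\sum_{t>n-k}(w_t-\bar w_t)r_t^K$ has second moment at most $Kk\mu_2^2/n$. Apply Markov's inequality to both parts at level $x/2$. With $z=\mu_2\sqrt{k/n}/x$, the probability is at most $4z+4Kz^2+1/K$. Take $K=1/(2z)$. ∎

Let $e_t^*$ be iid copies of $e_0$, independent of the innovations, and define
$$U_n=\sum w_te_t,\quad \Omega_n=\sum w_t^2e_te_t',\qquad U_n^*=\sum w_te_t^*,\quad \Omega_n^*=\sum w_t^2e_t^*e_t^{*\prime}.$$
The next lemma is the main tool. It does not require any weight to be small.

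**Lemma 2 (Decoupling).** *For any sequence of centered symmetric weights, $(U_n,\Omega_n)$ and $(U_n^*,\Omega_n^*)$ are tight, and $(U_n,\Omega_n)\simeq(U_n^*,\Omega_n^*)$ given $\mathcal G_n$.*

*Proof.* Tightness follows from Lemma 1 and from the conditional moments of the starred sums. A linear form in $(U_n,\Omega_n)$ equals $\sum(w_tX_t+w_t^2Y_t)$, where $W_t=(X_t,Y_t)$ is a fixed function of $(\eta_{t-1},\eta_{t-2},\ldots)$ with $\mathbb EX_t=0$, $X_t\in L^2$ and $Y_t\in L^1$. For $z=(x,y)$, let
$$\chi(w,z)=e^{i(wx+w^2y)},\qquad\varphi(w)=\mathbb E\chi(w,W_0).$$
We must show that
$$\mathbb E\Big|\mathbb E\Big[\prod_t\chi(w_t,W_t)\Bigm|\mathcal G_n\Big]-\prod_t\varphi(w_t)\Big|\to0.\tag{A.3}$$

*Step 1: reduction.* Perturb $(X_t,Y_t)$ by at most $\epsilon$ in $L^2\times L^1$, keeping $X_t$ centered. By Lemma 1, the resulting change in the linear form tends to zero in probability as $\epsilon\downarrow0$, uniformly in $n$. The starred form changes by at most $2\epsilon$ in $L^1$.

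By martingale convergence, we may thus assume that $W_t$ depends only on the cells of a finite partition of $\mathbb R$ that contain $\eta_{t-1},\ldots,\eta_{t-k}$, for a fixed $k$. Lemma 1 and (A.2) also let us drop the terms with $t>N:=n-m_n$. From now on $z$ ranges over the finitely many values of $W_t$, and
$$|\varphi(w)-1|+|\chi(w,z)-\varphi(w)-iwx|\le Cw^2\qquad(|w|\le1).\tag{A.4}$$

*Step 2: Lindeberg replacement.* For $t\le N$, put $\mathcal K_t=\mathcal G_n\vee\mathcal F_t$ and $n_t=N-t+1$. Define
$$\Gamma_t=\prod_{s<t}\chi(w_s,W_s),\qquad P_t=\prod_{s=t}^N\varphi(w_s).$$
Let $P_{t,j}$ be $P_t$ without its $j$th factor, and let
$$H_t(z)=\sum_{j=t}^NP_{t,j}\{\chi(w_j,z)-\varphi(w_j)\}.$$
The function $H_t$ is symmetric in $w_t,\ldots,w_N$, so it is $\mathcal K_{t-1}$-measurable. It integrates to zero against the law $\mu$ of $W_0$. Telescoping gives
$$\Gamma_{N+1}-P_1=\sum_{t=1}^N\Gamma_tP_{t,t}\{\chi(w_t,W_t)-\varphi(w_t)\}.$$
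Given $\mathcal K_{t-1}$, the variables $\Gamma_t$ and $W_t$ are known and $w_t,\ldots,w_N$ are exchangeable. Therefore
$$\mathbb E(\Gamma_{N+1}\mid\mathcal G_n)-P_1=\sum_{t=1}^N\frac1{n_t}\mathbb E\{\Gamma_tH_t(W_t)\mid\mathcal G_n\}.\tag{A.5}$$
By (A.4), $|P_{t,j}-P_t|\le Cw_j^2$, so $H_t(z)=ixP_t\sum_{j=t}^Nw_j+O(\sum_{j=t}^Nw_j^2)$. Then (A.2) yields
$$\mathbb E\|H_t\|_\infty^2\le Cn_t/n.\tag{A.6}$$
In particular, the terms with $t\le k$ contribute $O(1/n)$ to (A.5) in $L^1$.

*Step 3: moving back $k$ periods.* For $t>k$, let $s=t-k$ and $\epsilon_t=\sum_{j=s}^{t-1}|w_j|$, so that $\mathbb E\epsilon_t^2\le k^2/n$. We have $|\Gamma_t-\Gamma_s|\le C\epsilon_t$ and
$$H_s(z)=H_t(z)\prod_{j=s}^{t-1}\varphi(w_j)+\sum_{j=s}^{t-1}P_{s,j}\{\chi(w_j,z)-\varphi(w_j)\}.$$
Thus $\|H_s-H_t\|_\infty\le C\epsilon_t(1+\|H_t\|_\infty)$. By (A.6) and the Cauchy–Schwarz inequality,
$$\mathbb E|\Gamma_tH_t(W_t)-\Gamma_sH_s(W_t)|\le Cn^{-1/2}.$$

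Given $\mathcal K_{s-1}$, the variable $W_t$ is determined by $k$ draws without replacement from the values $\eta_s,\ldots,\eta_N$. Call its conditional law $\mu_s$. Drawing with replacement instead changes this law by at most $k^2/n_s$ in total variation. Unconditionally these $n_s$ values are iid, so their cell frequencies are within $n_s^{-1/2}$ of the cell probabilities in $L^2$. Hence $\mathbb E\|\mu_s-\mu\|_{TV}^2\le C/n_s$. Since $\int H_s\,d\mu=0$,
$$\mathbb E\big|\mathbb E\{\Gamma_sH_s(W_t)\mid\mathcal K_{s-1}\}\big|\le2\,\mathbb E\big(\|H_s\|_\infty\|\mu_s-\mu\|_{TV}\big)\le Cn^{-1/2}.$$
The $L^1$ norm of (A.5) is therefore at most $Cn^{-1/2}\sum_{t\le N}1/n_t=O(n^{-1/2}\log n)$. This proves (A.3). ∎

**Lemma 3 (The decoupled sums).** *Let the weights be deterministic, with $\sum w_t^2=1$.*

*(a) If $\max_t|w_t|\to0$, then $U_n^*\to_d\mathcal N(0,\mathrm{Id})$ and $\Omega_n^*\to_p\mathrm{Id}$.*

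*(b) Under A6, there is a function $Q$ with $Q(0+)=0$ such that*
$$\Pr(|\lambda'U_n^*-z|\le\epsilon)+\Pr(\lambda'\Omega_n^*\lambda\le\epsilon^2)\le Q(\epsilon)$$
*for all $n$, all weights, all unit vectors $\lambda$ and all $z\in\mathbb R$.*

*Proof.* Part (a) follows from Lindeberg's theorem and the weak law for weighted averages.

For (b), let $Q_0(\epsilon)=\sup_{\lambda,z}\Pr(|\lambda'e_0-z|\le\epsilon)$. If $Q_0(0+)>0$, a convergent subsequence of $(\lambda,z)$ produces an atom of $\lambda'e_0$, contrary to A6.

If $\lambda'\Omega_n^*\lambda\le\epsilon^2$, then $\sum w_t^2\mathbf 1(|\lambda'e_t^*|\le2\epsilon)\ge3/4$. This event has probability at most $2Q_0(2\epsilon)$.

If some $|w_t|\ge\sqrt\epsilon$, conditioning on the other summands bounds the first probability by $Q_0(\sqrt\epsilon)$. Along any sequence with $\epsilon\to0$ and $\max_t|w_t|<\sqrt\epsilon$, part (a) gives $\lambda'U_n^*\to_d\mathcal N(0,1)$. The first probability then also tends to zero, uniformly in $z$. ∎

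### A.3 First-step QML estimation

Let $\bar a_t=1+|a_t|$. Integrating $\dot a$ and using A2 gives
$$|a(su)-a(u)|\le C\{1+|a(u)|\}(1+s^\nu)\min(1,|\log s|).\tag{A.7}$$
Together with A5, this shows that almost surely
$$\sum_{t\ge1}\sup_{V}\Big\{|\widetilde\eta_t(\theta)-\eta_t(\theta)|+\big\|a(\widetilde\eta_t(\theta))\widetilde D_t(\theta)-a(\eta_t(\theta))D_t(\theta)\big\|\Big\}<\infty.\tag{A.8}$$
Indeed, the $t$th term is at most a finite random constant times $\rho^t(|\eta_t|+\bar a_t)M_t$.

**Lemma 4 (Stability of the scores).** *We have $\sum a_t^2\|D_t\|^2=O_p(B_n^2)$. For any $\theta_n=o_p(1)$,*
$$\sum\|a(\eta_t(\theta_n))D_t(\theta_n)-a_tD_t\|^2=o_p(B_n^2).$$

*Proof.* By (A.7), the $t$th norm is at most $C\bar a_tR_t(\epsilon)$ when $\|\theta_n\|\le\epsilon$, where
$$R_t(\epsilon)=\sup_{\|\theta\|\le\epsilon}\Big[\{1+A_t^\nu(\theta)\}\|D_t(\theta)\|\min\{1,|\log A_t(\theta)|\}+\|D_t(\theta)-D_t\|\Big].$$
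This variable is predictable and bounded by $3M_t$, so $\mathbb ER_t^2(\epsilon)\to0$ as $\epsilon\downarrow0$. Apply the first bound of Lemma 1 with weights $\bar a_t/(\sum_s\bar a_s^2)^{1/2}$, first to $r_t=\|D_t\|^2$ and then to $r_t=R_t^2(\epsilon)$. Both claims follow because $\sum\bar a_t^2=O_p(B_n^2)$. ∎

Let $S_n(\theta)=\sum a(\eta_t(\theta))D_t(\theta)$. The derivative of its $t$th term is
$$-\dot a(\eta_t(\theta))D_t(\theta)D_t(\theta)'+a(\eta_t(\theta))\,\partial_\theta D_t(\theta).$$
By A2, A3 and the independence of $\eta_t$ from the past, this has an integrable envelope. Its mean at $\theta=0$ is $-\kappa\,\mathrm{Id}$. By (A.1), $n^{-1}\partial_\theta S_n$ is eventually as close to $-\kappa\,\mathrm{Id}$ as we wish on a small enough ball.

The first coordinate of $S_n(\ell,0)$ is $\sum a(e^{-\ell}\eta_t)$, and $n^{-1}\sum a_t\to0$. Hence $\ell_n$ exists with probability tending to one, and
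$$\ell_n=\{1+o_p(1)\}\frac1{n\kappa}\sum a_t=o_p(1).\tag{A.9}$$

From now on, $w_t=a_t^\circ/(\sum_sa_s^{\circ2})^{1/2}$. We set $w_t=0$ on the event that this is undefined, which lies in $\mathcal O_n$ and has vanishing probability. These are centered symmetric weights. Lemma 4 at $\theta_n^\circ=(\ell_n,0)$ gives
$$\sum(a_t^\circ-a_t)^2\|D_t\|^2=o_p(B_n^2),\qquad \sum a_t^{\circ2}=B_n^2\{1+o_p(1)\}.\tag{A.10}$$
Write $s_n=B_n/(n\kappa)$. Then $s_n\to0$ and $n^{-1/2}=O_p(s_n)$.

**Proposition 2 (Expansion around the fitted scale).** *The vector $\Delta=\widehat\theta_n-\theta_n^\circ$ satisfies $\Delta=s_n\{(0,U_n')'+o_p(1)\}$.*

*Proof.* The first-order condition and (A.8) give $S_n(\widehat\theta_n)=O_p(1)$. Since $D_t(\theta)$ does not depend on $\ell$,
$$S_n(\theta_n^\circ)=\sum a_t^\circ D_t=B_n\{1+o_p(1)\}(0,U_n')',$$
and $U_n=O_p(1)$ by Lemma 2. Integrating $\partial_\theta S_n$ along the segment between the two points gives $S_n(\widehat\theta_n)-S_n(\theta_n^\circ)=-n\{\kappa\,\mathrm{Id}+o_p(1)\}\Delta$. Solve for $\Delta$. ∎

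We expand around $\theta_n^\circ$ because $\ell_n$ can be of larger order than $s_n$. An expansion around $\theta_0$ would leave a remainder $o_p(|\ell_n|)$, which is too crude for (2).

### A.4 Bahadur representation

The function $\phi_\tau$ has slope $\phi_\tau'(u)=|\tau-\mathbf 1(u<0)|\in[1/C,1]$, and $|\phi_\tau(u)-\phi_{\tau'}(u)|=|\tau-\tau'||u|$. Two facts follow. The sample expectiles of $(x_t)$ and $(x_t')$ differ by at most $Cn^{-1}\sum|x_t-x_t'|$. Expectiles are also Lipschitz in $\tau\in\mathcal T$, with a constant proportional to the first absolute moment.

Thus $|\psi_{t\tau}-\psi_{t\tau'}|\le C(1+|\eta_t|)|\tau-\tau'|$, and the increments of $n^{-1/2}\sum\psi_{t\tau}$ have second moment at most $C|\tau-\tau'|^2$. This implies tightness in $C(\mathcal T)$ (Billingsley, 1968, Theorem 12.3). Since $\Psi_\tau$ is continuous by A1,
$$\mathbb G_n(\tau):=\frac1{\sqrt n\,\Psi_\tau}\sum\psi_{t\tau}$$
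converges weakly in $C(\mathcal T)$ to a centered Gaussian process $\mathbb G$.

*Proof of Theorem 1.* All orders are uniform in $\tau$. By A4, $\eta_t(\widehat\theta_n)=e^{-\ell_n}\eta_t(\Delta)$ exactly. Let $\xi_\tau+z_\tau$ be the sample expectile of the $\eta_t(\Delta)$. Homogeneity and (A.8) give
$$\widehat\xi_\tau=e^{-\ell_n}(\xi_\tau+z_\tau)+O_p(1/n).\tag{A.11}$$
We have $|\eta_t(\Delta)-\eta_t|\le\|\Delta\||\eta_t|M_t$. The slope bound therefore gives
$$|z_\tau|\le C\Big|\frac1n\sum\phi_\tau\{\eta_t(\Delta)-\xi_\tau\}\Big|=O_p(s_n).$$

Let $r=\|\Delta\|+\sup_\tau|z_\tau|$ and $K_t=1+|\eta_t|M_t\in L^2$. The increment $v_t=\eta_t(\Delta)-\eta_t-z_\tau$ satisfies $|v_t|\le rK_t$. As in FHM, we use the elementary bound
$$|\phi_\tau(u+v)-\phi_\tau(u)-\phi_\tau'(u)v|\le|v|\mathbf 1(|u|\le|v|).$$
The error in linearizing the estimating equation is thus at most $rn^{-1}\sum K_t\mathbf 1(|\eta_t-\xi_\tau|\le rK_t)$. The indicator is at most $\mathbf 1(|\eta_t-\xi_\tau|\le\sqrt r)+rK_t^2$. The average of this bound is $o_p(1)$, by the Glivenko–Cantelli theorem and the absence of atoms on the compact set $\{\xi_\tau:\tau\in\mathcal T\}$. By the Cauchy–Schwarz inequality, the error is $o_p(r)$.

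Next, (A.1) applied to $\eta_t(\theta)D_t(\theta)$ gives $n^{-1}\sum|\eta_t(\Delta)-\eta_t+\eta_tD_t'\Delta|=o_p(s_n)$. The ergodic theorem gives
$$\frac1n\sum\phi_\tau'(\eta_t-\xi_\tau)\,(1,\eta_tD_t')\to\Psi_\tau\,(1,\xi_\tau J').$$
Here we use $\mathbb E\psi_{t\tau}=0$. The convergence is uniform by the Glivenko–Cantelli argument for weighted empirical distribution functions. The estimating equation becomes
$$0=\frac1n\sum\psi_{t\tau}-\Psi_\tau(z_\tau+\xi_\tau J'\Delta)+o_p(s_n).$$
Since $J=(1,0')'$, Proposition 2 gives $J'\Delta=o_p(s_n)$. Hence $z_\tau=n^{-1/2}\mathbb G_n(\tau)+o_p(s_n)$, and (1) follows from (A.9) and (A.11).

By A4, A5 and stationarity,
$$\widetilde\sigma_{n+1}(\widehat\theta_n)=e^{\ell_n}\sigma_{n+1}\{1+D_{n+1}'\Delta+o_p(s_n)\}.$$
Multiplying by (A.11) cancels $e^{\ell_n}$ and leaves
$$\frac{\widehat c_\tau-c_\tau}{\sigma_{n+1}}=n^{-1/2}\mathbb G_n(\tau)+\xi_\tau s_n\lambda_n'U_n+o_p(s_n).\tag{A.12}$$
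Finally, $\sum a_t^\circ L_t=B_n\{\lambda_n'U_n+o_p(1)\}=O_p(B_n)$, which gives (2). ∎

### A.5 Plug-in quantities

**Lemma 5 (Plug-in errors).** *Uniformly in $\tau\in\mathcal T$, the estimators $\widehat\xi_\tau$, $\widehat\Psi_\tau$ and $\widehat\kappa$ are consistent, $\widetilde\sigma_{n+1}(\widehat\theta_n)/\sigma_{n+1}\to_p1$, and*
$$\sum(\widehat\psi_{t\tau}-\psi_{t\tau})^2+\sum(\widehat L_t-\lambda_n'e_t)^2=o_p(n),$$
$$\sum(\widehat a_t-a_t)^2+\sum(\widehat a_t\widehat J'\widehat I^{-1}\widehat D_t-a_t)^2+\sum(\widehat a_t\widehat L_t-a_t\lambda_n'e_t)^2=o_p(B_n^2).$$
*The last line also holds with $a_t^\circ$ in place of $a_t$.*

*Proof.* The claims on $\widehat\xi_\tau$ and $\widetilde\sigma_{n+1}$ follow from the previous proof. By (A.1), (A.8) and A5, the averages of $(\widehat\eta_t-\eta_t)^2$ and $\|\widehat D_t-D_t\|^2$ are $o_p(1)$. This handles $\widehat\psi_{t\tau}$. For $\widehat\Psi_\tau$, average the inequality
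$$|\mathbf 1(\widehat\eta_t<\widehat\xi_\tau)-\mathbf 1(\eta_t<\xi_\tau)|\le\mathbf 1(|\eta_t-\xi_\tau|\le\delta)+\frac{|\widehat\eta_t-\eta_t|+|\widehat\xi_\tau-\xi_\tau|}\delta$$
and let $\delta\downarrow0$.

For large $t$, A4 and A5 show that $\widehat\eta_t=\eta_t(\theta)$ for some $\theta$ within $C_0\rho^t$ of $\widehat\theta_n$. So (A.1), applied to $(a+\dot a)(\eta_t(\theta))$, gives $\widehat\kappa\to_p\kappa$.

Stationarity gives $\widehat D_{n+1}-D_{n+1}=o_p(1)$. Consequently
$$\widehat I^{-1}\widehat J=(1,0')'+o_p(1),\qquad \widehat I^{-1}(\widehat D_{n+1}-\widehat J)=(0,\lambda_n')'+o_p(1).$$
This handles $\widehat L_t$. The last line follows from these two limits, Lemma 4 and (A.8). Its version with $a_t^\circ$ follows from (A.10). ∎

### A.6 Gaussian approximations

*Proof of Theorem 2.* (a) Here $B_n^2/n\to\mathbb Ea_t^2$, so (1) and the central limit theorem give the first claim.

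We also have $\max_t|w_t|\to_p0$. By Lemmas 2 and 3(a), $U_n\simeq Z$ given $\mathcal G_n$, where $Z$ is an independent standard normal vector. The process $\mathbb G_n$ is $\mathcal G_n$-measurable. Deleting its last $m_n$ terms changes it by $O_p(\sqrt{m_n/n})$ and makes it independent of $\mathcal H_n$. Hence, for any Lipschitz map $\Phi$ from $C(\mathcal T)$ to a Euclidean space,
$$(\Phi(\mathbb G_n),U_n)\simeq(\Phi(\mathbb G),Z)\quad\text{given }\mathcal H_n,\tag{A.13}$$
with $\mathbb G$, $Z$ and the innovations independent. Adjoin $\lambda_n$ and the $\mathcal H_n$-measurable approximation of $\sigma_{n+1}$. The second claim then follows from (A.12), because $\|e_{n+1}\|^2=(D_{n+1}-J)'I^{-1}(D_{n+1}-J)$.

(b) Now $\sqrt n\,s_n\to\infty$, and (A.12) becomes
$$\widehat c_\tau-c_\tau=c_\tau s_n\{\lambda_n'U_n+o_p(1)\}.\tag{A.14}$$
By Lemmas 2 and 3(b), $|\lambda_n'U_n|$ is bounded away from zero in probability. Hence $\sqrt n|\widehat c_\tau-c_\tau|\to_p\infty$.

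If $\sqrt n(\widehat\xi_\tau-\xi_\tau)$ were tight, (1) would give $\sum a_t=o_p(B_n)$. For an independent copy $(a_t')$ with norm $B_n'$, we would have $\sum(a_t-a_t')=o_p(B_n+B_n')$. The strong law for $a_ta_t'$ gives $\sum(a_t-a_t')^2=B_n^2+B_n'^2+o(n)$. Given their absolute values, the differences have independent symmetric signs. By the Paley–Zygmund inequality,
$$\Pr\Big[\Big\{\sum(a_t-a_t')\Big\}^2\ge\tfrac14\sum(a_t-a_t')^2\Big]\ge\tfrac3{16},$$
which is a contradiction. ∎

*Proof of Theorem 3.* If $\mathbb Ea_t^2<\infty$, Lemma 5 and the ergodic theorem give $\widehat V_\xi\to_pV_\xi$ and $\widehat V_{n+1}/V_{n+1}\to_p1$. Here we use $\mathbb E(\psi_{t\tau}a_te_t)=0$ and $\mathbb E\psi_{t\tau}^2>0$. All three statements then hold by Theorem 2(a) and its proof.

Suppose now that $\mathbb Ea_t^2=\infty$. Lemma 5 and the triangle inequality in $\mathbb R^n$ give
$$(\widehat V_\xi/n)^{1/2}=|\xi_\tau|s_n\{1+o_p(1)\},\qquad(\widehat V_{n+1}/n)^{1/2}=|c_\tau|s_n\{(\lambda_n'\Omega_n\lambda_n)^{1/2}+o_p(1)\}.$$
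By (1),
$$Z_\xi=-\operatorname{sign}(\xi_\tau)\{1+o_p(1)\}\sum a_t/B_n+o_p(1).$$
The theorem of Giné, Götze and Mason shows that statements 1 and 2 are equivalent.

By (A.14) and Lemma 2,
$$\operatorname{sign}(\xi_\tau)Z_c\simeq\frac{\lambda_n'U_n^*}{(\lambda_n'\Omega_n^*\lambda_n)^{1/2}}\quad\text{given }\mathcal H_n.\tag{A.15}$$
The division is legitimate because Lemma 3(b) keeps the denominators away from zero in probability. Under statement 1, O'Brien's criterion and (A.10) give $\max_t|w_t|\to_p0$. Lemma 3(a) then yields statement 3.

Conversely, assume statement 3. Let $a_t^\dagger=a_t$ for $t\le n-m_n$, and use fresh independent copies for the other indices. Put $w_t^\dagger=a_t^\dagger/(\sum_sa_s^{\dagger2})^{1/2}$. In either sample, the last $m_n$ terms carry an expected fraction of at most $m_n/n$ of the sum of squares. With (A.10), this gives $\sum(w_t-w_t^\dagger)^2\to_p0$. Replacing $w_t$ by $w_t^\dagger$ therefore changes $(U_n^*,\Omega_n^*)$ by $o_p(1)$.

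The right side of (A.15) is thus $T_n^\dagger(\lambda_n)+o_p(1)$, where
$$T_n^\dagger(x)=\frac{\sum a_t^\dagger\,x'e_t^*}{\{\sum(a_t^\dagger\,x'e_t^*)^2\}^{1/2}}$$
is a process independent of $\mathcal H_n$. Let $\delta_n(x)$ be the $d_{BL}$ distance between the law of $T_n^\dagger(x)$ and $\mathcal N(0,1)$. Then $\delta_n(\lambda_n)\to_p0$.

Choose $x\ne0$ in the support of $e_0$. Every neighborhood of $x$ contains $\lambda_n$ with probability bounded away from zero for large $n$. So there are deterministic $x_n\to x$ with $\delta_n(x_n)\to0$. Tightness and Lemma 3(b) give $T_n^\dagger(x_n)-T_n^\dagger(x)\to_p0$. Hence $T_n^\dagger(x)\to_d\mathcal N(0,1)$.

This is a self-normalized sum of iid variables. The two results quoted in Section A.1 imply
$$\frac{\max_t(w_t^\dagger\,x'e_t^*)^2}{\sum(w_t^\dagger\,x'e_t^*)^2}\to_p0.$$
The denominator is $O_p(1)$. At the first index that maximizes $|w_t^\dagger|$, the variable $x'e_t^*$ has the law of $x'e_0$, which has no atom at zero. Thus $\max_t|w_t^\dagger|\to_p0$, and O'Brien's criterion gives statement 1. ∎

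### A.7 Prediction bands

*Proof of Theorem 4.* Let $b=\kappa(\mathbb Ea_t^2)^{-1/2}\in[0,\infty)$, which is the limit of $1/(\sqrt n\,s_n)$. By (A.12),
$$T_n:=\frac1{s_n}\sup_\tau\frac{|\widehat c_\tau-c_\tau|}{|\widehat c_\tau|}=\sup_\tau\Big|\frac{b\,\mathbb G_n(\tau)}{\xi_\tau}+\lambda_n'U_n\Big|+o_p(1).$$
Take $\mathbb G$ independent of everything else. Let $F_n$ be the distribution function, given $\mathcal G_n$, of
$$T_n^*=\sup_\tau|b\,\mathbb G(\tau)/\xi_\tau+\lambda_n'U_n^*|.$$

*Step 1: continuity.* For a function $f$ and a scalar $x$,
$$\sup_\tau|f(\tau)+x|=\max(\sup f+x,\,-\inf f-x).$$
Condition on $\mathbb G$ and apply Lemma 3(b). With probability tending to one, $F_n$ gives mass at most $2Q(\epsilon/\|\lambda_n\|)$ to every interval of length $2\epsilon$, for all $\epsilon>0$. Since $1/\|\lambda_n\|=O_p(1)$, any law within $o_p(1)$ of $F_n$ in $d_{BL}$ is also within $o_p(1)$ of it in the uniform distance.

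*Step 2: the resampling law.* Let $\widehat F_n$ be the distribution function of $R^*/s_n$ given all the innovations. The two sums in $R^*$ are conditionally independent.

The process $n^{-1/2}\sum\widehat\psi_{t\tau}\zeta_t^*$ is conditionally Gaussian. Its covariances converge by Lemma 5. Its increments have conditional variance at most $O_p(1)|\tau-\tau'|^2$, by the Lipschitz bounds of Section A.4 applied to the residuals. Hence the first sum in $R^*/s_n$ converges conditionally in law, in probability, to $b\,\mathbb G(\tau)/\xi_\tau$ under the uniform norm.

The second sum in $R^*/s_n$ is $\sum\widehat w_tL_t^*$, with $\widehat w_t=\kappa\widehat a_t/(\widehat\kappa B_n)$. Lemma 5 gives $\sum(\widehat w_t-w_t)^2\to_p0$.

By the ergodic theorem, the empirical law of the $e_t$ converges weakly and in second moment, hence in the Wasserstein distance of order two. By Lemma 5, the Wasserstein distance $d_n$ between the conditional laws of $L_t^*$ and $\lambda_n'e_t^*$ is therefore $o_p(1)$. Following Bickel and Freedman (1981), couple these variables optimally, independently over $t$. Both are centered, so the conditional $L^2$ distance between $\sum\widehat w_tL_t^*$ and $\lambda_n'U_n^*$ is at most
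$$d_n\Big(\sum\widehat w_t^2\Big)^{1/2}+\|\lambda_n\|\Big\{\sum(\widehat w_t-w_t)^2\Big\}^{1/2}=o_p(1).$$
Step 1 now gives $\sup_z|\widehat F_n(z)-F_n(z)|\to_p0$.

*Step 3: the sampling law.* If $b=0$, Lemma 2 gives $T_n\simeq T_n^*$ given $\mathcal G_n$. In this case set $\mathcal A_n=\mathcal G_n$.

If $b>0$, then $\max_t|w_t|\to_p0$. By Lemma 3(a), $F_n$ is uniformly within $o_p(1)$ of the distribution function of
$$\sup_\tau|b\,\mathbb G(\tau)/\xi_\tau+\lambda_n'Z|$$
given $\mathcal H_n$. Redefine $F_n$ as this function and set $\mathcal A_n=\mathcal H_n$. By (A.13), applied to the supremum and infimum of $\mathbb G_n(\tau)/\xi_\tau$, the law of $T_n$ given $\mathcal H_n$ merges with $F_n$.

In both cases $\mathcal A_n\supseteq\mathcal H_n$, the function $F_n$ is $\mathcal A_n$-measurable and continuous with probability tending to one, and
$$\sup_z|\Pr(T_n\le z\mid\mathcal A_n)-F_n(z)|+\sup_z|\widehat F_n(z)-F_n(z)|\to_p0.$$

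*Step 4: coverage.* The band covers exactly when $T_n\le\widehat q/s_n=\widehat F_n^{-1}(1-\alpha)$. For every small $\epsilon>0$, with probability tending to one,
$$F_n^{-1}(1-\alpha-\epsilon)\le\widehat q/s_n\le F_n^{-1}(1-\alpha+\epsilon).$$
Both bounds are $\mathcal A_n$-measurable. The coverage probability given $\mathcal A_n$ is therefore within $\epsilon+o_p(1)$ of $1-\alpha$. Let $\epsilon\downarrow0$ and take conditional expectations given $\mathcal H_n$.

The two bounds are tight, and Step 1 keeps them away from zero in probability. This gives the order of $\widehat q$. If $b>0$ and $\mathcal T$ is a point, $F_n$ is the distribution function of the absolute value of a centered normal variable with variance $b^2V_{n+1}/c_\tau^2+o_p(1)$. Since $\widehat V_{n+1}/V_{n+1}\to_p1$, the comparison with the Wald interval follows. ∎

### A.8 The unconditional expectile

*Proof of Theorem 5.* Let $\mathcal P$ be the set of even densities $f$ with $m_f=\int u^2f\in(1,2)$, under the metric $\int(1+u^2)|f-g|$. It is an open subset of a complete metric space, so Baire's theorem applies. For iid $\varepsilon_t$ with density $f$, let $P_f$ be the stationary law of
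$$y_t=v_t\varepsilon_t,\qquad v_t^2=1+(y_{t-1}^2+v_{t-1}^2)/4.$$
This model belongs to the stated class, with $\eta_t=\varepsilon_t/\sqrt{m_f}$ and $\theta_0=(m_f,m_f/4,1/4)$. The target is $\xi(f)=x(f)/\sqrt{m_f}$, where $x(f)\ne0$ is the $\tau$-expectile of $f$. The functional $x$ is continuous for the norm $\int(1+|u|)|f-g|$.

*Step 1: continuity of the sample law.* Fix $n$, and let $g\to f$ in the unweighted $L^1$ norm within $\mathcal P$. We have
$$v_1^2=1+\sum_{k\ge1}\prod_{j=0}^{k-1}\frac{1+\varepsilon_{-j}^2}4,$$
and the $k$th term has mean at most $(3/4)^k$. Under maximal couplings of the innovations, $v_1$ therefore converges in probability.

Given $v_1$, the sample has density $\prod_tv_t^{-1}f(y_t/v_t)$. Replacing $f$ by $g$ changes this density by at most $n\|f-g\|_1$ in $L^1$. The density is also $L^1$-continuous in $v_1$, by Scheffé's lemma for continuous $f$ and by approximation in general. Hence the law of $(y_1,\ldots,y_n)$ converges in total variation. Since $C_n$ is closed,
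$$\limsup P_g\{\xi(g)\in C_n\}\le P_f(z\in C_n)\quad\text{whenever }\|g-f\|_1\to0\text{ and }\xi(g)\to z.\tag{A.16}$$
In particular, the following sets are open in $\mathcal P$:
$$O_k=\{f:P_f(\xi(f)\in C_n)<1/k\text{ for some }n\ge k\}.$$

*Step 2: density.* Fix $f$ and $k$, and take distinct positive numbers $u_1,\ldots,u_{3k}$, as small as we wish. The points $z_j=x(f)/\sqrt{m_f+u_j}$ are distinct. Since $C_n$ shrinks, there is $n\ge k$ such that $C_n$ contains two or more of them with $P_f$-probability below $1/(3k)$. Then $P_f(z_j\in C_n)<2/(3k)$ for some $j$.

Let $g_\delta$ be the mixture of $f$ and the $\mathcal N(0,u_j/\delta)$ density, with weights $1-\delta$ and $\delta$. As $\delta\downarrow0$,
$$\int(1+|u|)|g_\delta-f|\to0,\qquad m_{g_\delta}\to m_f+u_j .$$
Hence $\xi(g_\delta)\to z_j$, and (A.16) puts $g_\delta$ in $O_k$ for small $\delta$. Its distance from $f$ in $\mathcal P$ is at most $u_j+o(1)$. So $O_k$ is dense.

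By Baire's theorem, some $f$ lies in every $O_k$. For this $f$, $\liminf_nP_f\{\xi(f)\in C_n\}=0$. ∎
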